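# AN ASYMPTOTICALLY SHARP LOCAL RATE FOR THE MEMORYLESS SYMMETRIC RANK-ONE METHOD WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

*Abstract* The memoryless symmetric rank-one method of Nakayama, Narushima and Yabe has a scaling parameter $\Gamma\in(0,1)$, and its convergence theory does not say how to choose it. We determine how the local rate depends on $\Gamma$ for smooth uniformly convex functions, when the line search is exact and the restart test is inactive. If the Hessian at the minimizer has condition number $\kappa\ge5$, the worst-case convergence factor of the function values is $T^*/(T^*+1)$, where

$$\frac{(\kappa-1)^2}{8(1-\Gamma)(\kappa+1)}\le T^*\le\frac{(\kappa-1)^2}{8(1-\Gamma)\kappa}.$$

Thus the worst case is no slower than that of steepest descent for all $\kappa$ if and only if $\Gamma\le1/2$. The classical optimally conditioned scaling is slightly slower than steepest descent in the worst case for every $\kappa\ge5$. For $\kappa\ge400$, the negative value $\Gamma=-2/7$ has a better worst case than every constant $\Gamma\in(0,1)$ and than the memoryless BFGS method. Under the Wolfe conditions we also prove a global iteration bound that is linear in the global condition number.

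**Keywords**: Nonlinear programming, unconstrained optimization, memoryless quasi-Newton method, symmetric rank-one formula, rate of convergence

## 1. Introduction

We study the problem of minimizing a smooth function $f:\boldsymbol R^n\to\boldsymbol R$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Memoryless quasi-Newton methods, which go back to Shanno [16], compute $d_k$ from a single update of the identity matrix. Nakayama, Narushima and Yabe [11] combined the symmetric rank-one (SR1) formula with the spectral scaling secant condition of Cheng and Li [4]. Their direction is

$$d_k=-g_k+\beta_kp_{k-1},\qquad p_{k-1}=s_{k-1}-\gamma_{k-1}y_{k-1},\qquad \beta_k=-\frac{p_{k-1}^Tg_k}{\gamma_{k-1}p_{k-1}^Ty_{k-1}}, \tag{1.2}$$

with

$$\gamma_{k-1}=\Gamma_k\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}},\qquad 0<\Gamma_k<1. \tag{1.3}$$

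They proved sufficient descent and, with two safeguards recalled in Section 2, global convergence. They considered both a constant $\Gamma_k=\Gamma$ and the parameter

$$\gamma_{k-1}=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}-\sqrt{\left(\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}\right)^2-\frac{s_{k-1}^Ts_{k-1}}{y_{k-1}^Ty_{k-1}}}. \tag{1.4}$$

The latter minimizes the condition number of the updated matrix [14, 17, 18] and is also used by Moyi and Leong [10]. In the experiments of [11], small constants did better than (1.4), and performance deteriorated as $\Gamma$ approached 1. The choice of the parameter was left for future work.

We ask for which $\Gamma$ the rank-one correction improves on steepest descent, and by how much. For a run converging to a minimizer with value $f^*$, put

$$q=\limsup_{k\to\infty}\,(f(x_k)-f^*)^{1/k},\qquad T=\frac{q}{1-q}. \tag{1.5}$$

Asymptotically, between $T$ and $T+1$ iterations reduce the error by a factor $e$. Let $\kappa$ be the condition number of the Hessian at the minimizer. For steepest descent with exact line search, the worst values of $q$ and $T$ are [1, 13]

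$$r^2,\quad\text{where } r=\frac{\kappa-1}{\kappa+1},\qquad\text{and}\qquad T_{SD}=\frac{(\kappa-1)^2}{4\kappa}.$$

Existing results do not answer the question. Linear convergence on uniformly convex functions is noted in [11]. Becker, Fadili and Ochs [2] prove it for a proximal method with the scaling (1.3), using uniform eigenvalue bounds. The updated matrix can have a condition number of the same order as that of the problem, so one-step arguments of this kind, or angle estimates as in [7], give iteration bounds quadratic in the condition number. The same order appears in the analysis by Das Gupta et al. [6] of the Polak–Ribière–Polyak method, which is the limit $\Gamma\to0$ under exact line search.

On the negative side, Crowder and Wolfe [5] and Powell [15] showed that the conjugate gradient method can converge only linearly on a quadratic if its first direction is not $-g_0$. Kuruzov, Dorofeev and Gasnikov [9] recently proved lower bounds linear in the condition number for exact subspace methods with short memory. They also showed that the lack of acceleration persists for smooth functions that are quadratic near the minimizer. The method (1.2) is not an exact subspace method. We know of no earlier result showing that it beats the worst case of steepest descent for any $\Gamma\in(0,1)$.

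Our main result concerns smooth uniformly convex functions, exact line search and an inactive restart test. For a constant $\Gamma$ and $\kappa\ge5$, it states that the worst value of $T$ equals

$$\frac{T_{SD}}{2(1-\Gamma)}$$

up to a factor between $\kappa/(\kappa+1)$ and 1, uniformly in $\Gamma$. We obtain an equally tight result for (1.4), and we show that a negative parameter does strictly better for large $\kappa$. The upper bound comes from a two-step version of the Kantorovich inequality and a telescoping estimate for the rank-one term. The lower bound uses a self-similar orbit in three dimensions, in the spirit of [5, 15].

Section 2 describes the method and its search direction. Section 3 contains the global bound and the local bounds. Section 4 compares them with the experiments in [11]. The proof for the negative parameter is in the Appendix.

## 2. The Method and Its Search Direction

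The following assumption is in force throughout.

**Assumption 2.1.** *The function $f$ is uniformly convex with modulus $m_0>0$, and its gradient is Lipschitz continuous with constant $L_0$.*

Let $x^*$ be the minimizer and put $\kappa_0=L_0/m_0$. We assume $g_k\ne0$ for all $k$, since otherwise the method stops at $x^*$. Let $\theta_k$ be the angle between $s_k$ and $y_k$, and let $\phi_k$ be the angle between $d_k$ and $-g_k$. We use the standard inequalities [12, Section 2.1]

$$m_0\|s_k\|^2\le s_k^Ty_k,\qquad \|y_k\|^2\le L_0s_k^Ty_k,\qquad \sin\theta_k\le\frac{\kappa_0-1}{\kappa_0+1}, \tag{2.1}$$

$$\|y_k\|^2\le2L_0\left(f(x_k)-f(x_{k+1})+g_{k+1}^Ts_k\right),\qquad 2m_0\le\frac{\|g_k\|^2}{f(x_k)-f^*}\le2L_0. \tag{2.2}$$

In this notation, (1.4) is (1.3) with $\Gamma_k=1/(1+\sin\theta_{k-1})$. If $\theta_{k-1}=0$, this choice gives $p_{k-1}=0$, and we set $d_k=-g_k$.

The line search is either exact, so that $g_{k+1}^Ts_k=0$, or satisfies the Wolfe conditions

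$$f(x_k)-f(x_{k+1})\ge-\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<\delta<\sigma<1. \tag{2.3}$$

Let $P_k=y_ky_k^T/\|y_k\|^2$. With exact line search, (1.2) becomes

$$d_k=-(I+c_kP_{k-1})g_k+(1+c_k)\frac{g_k^Ty_{k-1}}{s_{k-1}^Ty_{k-1}}s_{k-1},\qquad c_k=\frac{\Gamma_k}{1-\Gamma_k}. \tag{2.4}$$

In particular $d_k^Ty_{k-1}=0$. We use (2.4) to define $d_k$ for every $\Gamma_k<1$. The value $\Gamma_k=0$ gives the memoryless BFGS direction. Negative values give convex combinations of the memoryless BFGS and DFP directions. We consider three rules:

- **(R1)** $0\le\Gamma_k\le\Gamma$ for a constant $\Gamma<1$.
- **(R2)** The parameter (1.4), for which $c_k=1/\sin\theta_{k-1}$.
- **(R3)** $\Gamma_k=-2/7$, for which $c_k=-2/9$.

The first safeguard of [11] is the *truncation* of $\beta_k$ to $\max\{0,\beta_k\}$. With exact line search, it sets $d_k=-g_k$ when $g_k^Ty_{k-1}\le0$. Our results for (R1) and (R2) hold with or without truncation. We do not use it with (R3).

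The second safeguard is a *restart* with $d_k=-g_k$ when $p_{k-1}^Ty_{k-1}<\mu\|p_{k-1}\|\|y_{k-1}\|$. The angle between $p_{k-1}$ and $y_{k-1}$ has tangent $\tan\theta_{k-1}/(1-\Gamma_k)$. By (2.1), this is at most $\sqrt{\kappa_0}/(2(1-\Gamma))$ under (R1) and at most $\sqrt{\kappa_0}$ under (R2). So the test is inactive for small $\mu$. For example, with the value $\mu=10^{-6}$ of [11] and $\kappa_0\le10^{10}$, it never triggers under (R2) or under (R1) with $\Gamma\le0.9$. We allow restarts in Section 3.1 and exclude them afterwards.

**Lemma 2.1.** *In each of the following cases, $d_k$ is a descent direction and*

$$\cos^2\phi_k\ge\omega\cos^2\theta_{k-1}. \tag{2.5}$$

*(i) For (1.2)–(1.3) with any line search, one can take $\omega=\Gamma_k(1-\Gamma_k)$. Under (R2) one can take $\omega=1/4$.*

*(ii) For (2.4) with exact line search, one can take $\omega=1-\Gamma$, $1/2$ and $7/9$ under (R1), (R2) and (R3), respectively.*

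*Proof.* We omit the indices.

(i) We have $d=-Hg$, where $H=I+pp^T/(\gamma p^Ty)$ and $p^Ty=(1-\Gamma_k)s^Ty>0$. Hence $H\succeq I$, and its largest eigenvalue is

$$\lambda=\frac{p^Ts}{\gamma p^Ty}=\frac{\sec^2\theta-\Gamma_k}{\Gamma_k(1-\Gamma_k)}.$$

Under (R2) this equals $(1+\sin\theta)^2\sec^2\theta$. Since $\|Hg\|^2\le\lambda g^THg$ and $\|g\|^2\le g^THg$, we get $\cos^2\phi\ge1/\lambda$.

(ii) Put $e=y/\|y\|$. Write $g=\xi e+\hat g$ and $s=(s^Ty/\|y\|)(e+w)$ with $\hat g,w\perp e$. Then $\|w\|=\tan\theta$, and $g^Ts=0$ gives $\hat g^Tw=-\xi$. By (2.4), $d=-\hat g+(1+c)\xi w$. Therefore

$$-g^Td=\|\hat g\|^2+(1+c)\xi^2\ge\min\{1,1+c\}\|g\|^2.$$

The Cauchy–Schwarz inequality gives $\|d\|^2\le(-g^Td)(1+(1+c)\tan^2\theta)$. Thus

$$\cos^2\phi\ge\frac{\min\{1,1+c\}}{1+c\sin^2\theta}\cos^2\theta,$$

and the three values of $\omega$ follow. □

## 3. Rate of Convergence

### 3.1. Global rate

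We first chain the inequalities (2.5) over the whole run. Estimating a product over all iterations is a familiar device for full-memory quasi-Newton methods; see [3, 8].

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and allow any direction to be replaced by $-g_k$. Then*

$$f(x_N)-f^*\le\left(1-\frac{\eta}{\kappa_0}\right)^N(f(x_0)-f^*)\qquad\text{for all }N$$

*in each of the following cases.*

*(i) The method (1.1)–(1.3) is used with the Wolfe conditions (2.3), and $\eta=2\delta(1-\sigma)\omega$. Here $\omega=\inf_k\Gamma_k(1-\Gamma_k)$, or $\omega=1/4$ under (R2).*

*(ii) The line search is exact, and $\eta=1-\Gamma$ under (R1) or $\eta=1/2$ under (R2).*

*Proof.* Put $E_k=f(x_k)-f^*$ and $\Delta_k=E_k-E_{k+1}$. By the definition of the angles,

$$\cos^2\theta_k=\frac{\|g_k\|^2}{\Lambda_k}\cos^2\phi_k,\qquad \Lambda_k=\frac{(g_k^Ts_k)^2\|y_k\|^2}{(s_k^Ty_k)^2}.$$

In case (i), (2.1) and (2.3) give $\Lambda_k\le L_0\Delta_k/(\delta(1-\sigma))$. In case (ii), (2.2) gives $\Lambda_k=\|y_k\|^2\le2L_0\Delta_k$. Inequality (2.5) holds trivially when $d_k=-g_k$. Using $\|g_k\|^2\ge2m_0E_k$, we obtain in both cases

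$$\cos^2\phi_{k+1}\ge\frac{\eta}{\kappa_0}\frac{E_k}{\Delta_k}\cos^2\phi_k.$$

Since $\phi_0=0$, it follows that $\prod_{k<N}(\Delta_k/E_k)\ge(\eta/\kappa_0)^N$. Two applications of the arithmetic–geometric mean inequality yield

$$\frac{E_N}{E_0}=\prod_{k<N}\left(1-\frac{\Delta_k}{E_k}\right)\le\left(1-\frac1N\sum_{k<N}\frac{\Delta_k}{E_k}\right)^N\le\left(1-\frac\eta{\kappa_0}\right)^N.\qquad\square$$

### 3.2. Local rate: upper bound

From now on the line search is exact and there are no restarts. Thus each step with $k\ge1$ is either an *SR1 step*, which uses (2.4), or a *truncated step*, for which $d_k=-g_k$ and $g_k^Ty_{k-1}\le0$. We add the following assumption.

**Assumption 3.1.** *The function $f$ is twice continuously differentiable near $x^*$. The extreme eigenvalues of $A=\nabla^2f(x^*)$ are $m<L$, and $\kappa=L/m$.*

We use the inner product $\langle u,v\rangle=u^TA^{-1}v$ and its norm $\|\cdot\|_*$. Put

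$$D_k=s_k^Ty_k,\qquad a_k=\frac{g_k}{\sqrt{D_k}},\qquad u_k=\frac{y_k}{\sqrt{D_k}},\qquad b_k=a_k+u_k=\frac{g_{k+1}}{\sqrt{D_k}}.$$

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ along a fixed run.

**Lemma 3.1.** *Under (R1), (R2) or (R3), $f(x_k)$ converges Q-linearly to $f^*$. The sequences $a_k$, $u_k$ and $D_k/D_{k-1}$ are bounded, and*

$$\|u_k\|_*=1+o(1),\qquad\langle b_k,u_k\rangle=o(1),\qquad\langle a_k,u_{k-1}\rangle=o(1). \tag{3.1}$$

*On SR1 steps we also have $c_kP_{k-1}a_k=O(1)$ and*

$$\langle u_k,u_{k-1}\rangle=o(1),\qquad u_k^Ts_{k-1}=o(\|s_{k-1}\|),\qquad b_k^T(I+c_kP_{k-1})a_k=o(1). \tag{3.2}$$

*Proof.* By (2.1) and (2.5), $\cos\phi_k$ is bounded away from zero. Since $D_k=-g_k^Ts_k$, the quantities $\|g_k\|$, $\|s_k\|$, $\|y_k\|$ and $\sqrt{D_k}$ are within constant factors of one another. This gives the boundedness statements and, by (2.2), Q-linear convergence.

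Hence $x_k\to x^*$ and $A^{-1}y_k=s_k+o(\|s_k\|)$. For every bounded sequence $w_k$, therefore,

$$\langle w_k,u_k\rangle=\frac{w_k^Ts_k}{\sqrt{D_k}}+o(1).$$

Together with $g_{k+1}^Ts_k=0$, this proves (3.1). On an SR1 step $y_{k-1}^Ts_k=0$, so it also proves the first relation in (3.2). Applied with index $k-1$, it then gives the second.

For any vector $w$,

$$w\perp s_{k-1}\quad\Longrightarrow\quad\|P_{k-1}w\|\le\sin\theta_{k-1}\|w\|. \tag{3.3}$$

This applies to $a_k$, and $c_k\sin\theta_{k-1}$ is bounded under each rule. So $c_kP_{k-1}a_k$ and $(1+c_k)a_k^Tu_{k-1}$ are bounded. Finally, $g_{k+1}^Td_k=0$, $g_{k+1}^Ts_{k-1}=y_k^Ts_{k-1}$ and (2.4) give

$$b_k^T(I+c_kP_{k-1})a_k=(1+c_k)(a_k^Tu_{k-1})\frac{u_k^Ts_{k-1}}{\sqrt{D_{k-1}}}=o(1).\qquad\square$$

The next lemma contains variants of the Kantorovich and Wielandt inequalities. Define

$$B=\left(\frac1m+\frac1L\right)I-A^{-1}.$$

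**Lemma 3.2.** *(i) For all vectors $a$ and $u$,*

$$-a^TB(a+u)\le T_{SD}\|u\|_*^2+\langle u,a+u\rangle.$$

*(ii) Let $\|u\|_*=\|v\|_*=1$ and $\langle u,v\rangle=0$, and put $P=vv^T/\|v\|^2$. Then*

$$\|Pu\|^2\le r^2\min\left\{\|u\|^2,\ L+m-\|v\|^2\right\}.$$

*Proof.* (i) After diagonalizing $A$, it suffices to treat one coordinate. Let $\xi$ and $\xi'$ be the corresponding eigenvalues of $A^{-1}$ and $B$. Both lie in $[1/L,1/m]$. With $b=a+u$,

$$-\xi'(b-u)b-\xi ub=-\xi'b^2+(\xi'-\xi)ub\le\frac{(\xi'-\xi)^2}{4\xi\xi'}\,\xi u^2\le T_{SD}\,\xi u^2.$$

(ii) Since $m\|w\|_*^2\le\|w\|^2\le L\|w\|_*^2$ for all $w$, the Euclidean Gram matrix $M$ of $u,v$ has its eigenvalues in $[m,L]$. Hence

$$\det M\ge(1-r^2)(\operatorname{tr}M/2)^2\ge(1-r^2)M_{11}M_{22},$$

that is, $M_{12}^2\le r^2M_{11}M_{22}$. Next, the $(2,2)$ entry of $(M-mI)(LI-M)\succeq0$ gives

$$M_{12}^2\le M_{22}(L+m-M_{22})-mL\le r^2M_{22}(L+m-M_{22}),$$

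where we used $mL=(1-r^2)(L+m)^2/4$. As $\|Pu\|^2=M_{12}^2/M_{22}$, the claim follows. □

Put $Z_k=-a_k^TBb_k$. Part (i) bounds a single $Z_k$ by $T_{SD}+o(1)$, which is the estimate for steepest descent. The next lemma shows that the same bound holds for the sum of two consecutive terms.

**Lemma 3.3.** *Under (R1) or (R2), $Z_k+Z_{k-1}\le T_{SD}+o(1)$.*

*Proof.* Suppose first that step $k$ is an SR1 step, and put $t=\sqrt{D_k/D_{k-1}}$. Then $b_{k-1}=ta_k$ and $a_{k-1}=ta_k-u_{k-1}$. Hence

$$Z_k+Z_{k-1}=-a^TB(a+u),\qquad a=\sqrt{1+t^2}\,a_k,\qquad u=\frac{u_k-tu_{k-1}}{\sqrt{1+t^2}}.$$

By (3.1) and (3.2), $\|u\|_*^2=1+o(1)$ and

$$\langle u,a\rangle=\langle u_k,a_k\rangle-t\langle u_{k-1},a_k\rangle=-1+o(1).$$

So $\langle u,a+u\rangle=o(1)$, and Lemma 3.2(i) gives the result.

Now suppose that step $k$ is truncated. Lemma 3.2(i) and (3.1) give $Z_k\le T_{SD}+o(1)$. The condition $g_k^Ty_{k-1}\le0$ means that $a_{k-1}^Tb_{k-1}\ge\|b_{k-1}\|^2$. Therefore, by (3.1),

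$$Z_{k-1}\le\|b_{k-1}\|_*^2-\left(\frac1m+\frac1L\right)\|b_{k-1}\|^2+o(1)\le o(1).\qquad\square$$

The rank-one term destroys the orthogonality of consecutive gradients. We bound the defect by a constant plus a telescoping term.

**Lemma 3.4.** *Put $\ell_k=\|u_k\|^2$. Let $\chi=r^2\Gamma/(1-\Gamma)$ under (R1) and $\chi=r$ under (R2). Then*

$$a_k^Tb_k\le\frac\chi8\,(L+m+\ell_k-\ell_{k-1})+o(1).$$

*Proof.* By (3.1), $m+o(1)\le\ell_k\le L+o(1)$. This settles truncated steps, on which $a_k^Tb_k=0$.

On an SR1 step, write $P=P_{k-1}$ and let $\tilde u$ be the orthogonal projection of $u_k$ onto $s_{k-1}^\perp$. By Lemma 3.1, $\tilde u=u_k+o(1)$ and $c_kPa_k=O(1)$. So (3.2) gives

$$a_k^Tb_k=-c_k(a_k+\tilde u)^TPa_k+o(1)\le\frac{c_k}4\|P\tilde u\|^2+o(1).$$

Orthonormalizing $u_{k-1},\tilde u$ in this order with respect to $\langle\cdot,\cdot\rangle$ changes these vectors by $o(1)$ and does not change $P$. Hence Lemma 3.2(ii) yields

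$$\|P\tilde u\|^2\le r^2\min\{\ell_k,\ L+m-\ell_{k-1}\}+o(1).$$

Under (R1), we bound the minimum by the mean and $c_k$ by $\Gamma/(1-\Gamma)$. Under (R2), (3.3) gives $c_k\|P\tilde u\|\le\|\tilde u\|$, and so

$$c_k\|P\tilde u\|^2\le r\sqrt{\ell_k(L+m-\ell_{k-1})}+o(1)\le\frac r2(L+m+\ell_k-\ell_{k-1})+o(1).\qquad\square$$

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold. Consider the method (1.1) and (2.4) with exact line search and no restarts, with or without truncation. Then, for every starting point,*

$$T\le\frac{(\kappa-1)^2}{8(1-\Gamma)\kappa}\quad\text{under (R1)},\qquad T\le\frac{\kappa-1}4\quad\text{under (R2)}.$$

*Proof.* Put $R_k=\|b_k\|_*^2$. By (3.1),

$$R_k=\langle a_k,b_k\rangle+o(1)=Z_k+\left(\frac1m+\frac1L\right)a_k^Tb_k+o(1).$$

The sequences $Z_k$ and $\ell_k$ are bounded. Averaging Lemmas 3.3 and 3.4 therefore gives

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}R_k\le\bar R:=\frac{T_{SD}}2+\frac{\chi(L+m)^2}{8mL}=\frac{T_{SD}}2\left(1+\frac\chi{r^2}\right).$$

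Again by (3.1), $\|a_k\|_*^2=R_k+1+o(1)$. The arithmetic–geometric mean inequality yields

$$\left(\frac{\|g_N\|_*^2}{\|g_0\|_*^2}\right)^{1/N}\le\frac1N\sum_{k<N}\frac{\|b_k\|_*^2}{\|a_k\|_*^2}=\frac1N\sum_{k<N}\frac{R_k}{R_k+1}+o(1).$$

The function $R/(R+1)$ is increasing and concave, so the upper limit of the right-hand side is at most $\bar R/(\bar R+1)$. By (2.2), $f(x_N)-f^*$ is within a constant factor of $\|g_N\|_*^2$. Hence $T\le\bar R$. Substituting the two values of $\chi$ completes the proof. □

For $\Gamma=0$, the bound coincides with the Chebyshev bound for the conjugate gradient method restarted every second step. For $\Gamma=1/2$, it is exactly $T_{SD}$.

### 3.3. Local rate: lower bound

Let $\kappa>1$ and $A=\operatorname{diag}(1,1,\kappa)$, and identify $\boldsymbol R^3$ with $\boldsymbol C\times\boldsymbol R$. For $0<\rho<1$, let $z$ be a root of

$$z^2-\rho(1+\rho)z+\rho^2=0.$$

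Then $|z|=\rho$, $\operatorname{Re}z=\rho(1+\rho)/2$ and $|z-1|^2=1-\rho$. Define

$$\bar x_k=\left(\sqrt{2(1+\rho)}\;z^k,\ \sqrt{(1-\rho)/\kappa}\;(-\rho)^k\right), \tag{3.4}$$

and put $\bar g_k=A\bar x_k$, $\bar s_k=\bar x_{k+1}-\bar x_k$ and $\bar y_k=A\bar s_k$. Finally, let

$$\Pi(\rho)=\kappa(\rho^2+2\rho-1)+1+\rho,\qquad K(\rho)=\frac{(3+\rho)\,\Pi(\rho)}{(\kappa-1)^2(1-\rho^2)}.$$

**Lemma 3.5.** *For all $k\ge1$, we have $\bar g_k^T\bar s_{k-1}=0$ and $\bar g_k^T\bar y_{k-1}>0$. If $1+c_k=K(\rho)$, then the direction $\bar d_k$ computed by (2.4) from $\bar g_k,\bar s_{k-1},\bar y_{k-1}$ satisfies $\bar s_k=(1-\rho)\bar d_k$.*

*Proof.* We have $\bar x_{k+1}=\rho Q\bar x_k$ with an orthogonal matrix $Q$ that commutes with $A$. It therefore suffices to take $k=1$. Direct computation gives

$$\begin{aligned}
\bar g_1^T\bar s_0&=2(1+\rho)(\rho^2-\operatorname{Re}z)+(1-\rho)\rho(1+\rho)=0,\\
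\bar s_1^T\bar y_0&=2(1+\rho)(1-\rho)\operatorname{Re}z-(1-\rho)(1+\rho)^2\rho=0,\\
\bar s_0^T\bar y_0&=(1-\rho^2)(3+\rho),\qquad \bar g_1^T\bar y_0=(\kappa-1)\rho(1-\rho^2).
\end{aligned}$$

Moreover,

$$\bar s_1=-(1-\rho)\bar g_1+\tau\bar s_0-(\tau-\rho^2)\bar y_0,\qquad\tau=\frac{\rho\,\Pi(\rho)}{(\kappa-1)(1+\rho)}.$$

Indeed, the complex component of this identity is the equation for $z$, and the real component is the definition of $\tau$. If $1+c_1=K(\rho)$, the coefficient of $\bar s_0$ in $(1-\rho)\bar d_1$ is $\tau$. Hence $\bar s_1-(1-\rho)\bar d_1$ is a multiple of $\bar y_0$. It is also orthogonal to $\bar y_0$, so it vanishes. □

The first step of the orbit (3.4) is not a steepest descent step. We next show that an arbitrarily small change of the quadratic, away from the minimizer, leads the method from $d_0=-g_0$ onto this orbit.

**Lemma 3.6.** *Suppose that $K(\rho)>0$ and that the parameter rule, either a constant $\Gamma<1$ or (R2), gives $1+c_k=K(\rho)$ along (3.4). Then there are $f\in C^\infty(\boldsymbol R^3)$, $x_0$ and $\varepsilon>0$ such that the method generates $x_k=\varepsilon\bar x_{k-1}$ for all $k\ge2$ and is never truncated. The function $f$ equals $\frac12x^TAx$ near $x^*=0$, and $\sup_x\|\nabla^2f(x)-A\|$ can be made arbitrarily small.*

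*Proof.* Put $s=\bar s_0$, which is not an eigenvector of $A$. For small $\varepsilon\ge0$, define

$$x_1=\varepsilon\bar x_1-s,\qquad g_1=Ax_1,\qquad w=s-\frac{g_1^Ts}{\|g_1\|^2}g_1,\qquad g_0=\frac{g_1^Ts}{\|w\|^2}w.$$

These vectors are nonzero and continuous in $\varepsilon$. They satisfy

$$g_1^Ts=-s^TAs<0,\qquad g_0^Tg_1=0,\qquad(g_1-g_0)^Ts=0. \tag{3.5}$$

Consider $\varepsilon=0$, where $g_1=-As$. The plane $\operatorname{span}\{s,As\}$ is invariant under $A$, because $A$ has only two distinct eigenvalues. Both $g_0-g_1$ and $Ag_0$ lie in this plane, and both are orthogonal to $s$ by (3.5). Hence $g_0-g_1=\alpha Ag_0$ with $\alpha=\|g_0\|^2/g_0^TAg_0>0$.

Fix this $\alpha$ and put $x_0=x_1+\alpha g_0$ for all small $\varepsilon$. As $\varepsilon\to0$, we have $g_0-Ax_0\to0$, and $x_0$ tends to a point $\hat x$ with $\hat x^TA\hat x>s^TAs$. Choose a closed ball around $\hat x$ that is disjoint from $\{x: x^TAx\le s^TAs\}$. Let $\psi$ be a smooth function supported in this ball and equal to 1 near $\hat x$. Define

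$$f(x)=\tfrac12x^TAx+\psi(x)(g_0-Ax_0)^Tx.$$

As $\varepsilon\to0$, its Hessian tends uniformly to $A$. For small $\varepsilon>0$, therefore, $f$ is uniformly convex and $\nabla f(x_0)=g_0$. Also, $f$ is the original quadratic near $0$, near $x_1$ and near every $\varepsilon\bar x_k$.

Since $g_1^Tg_0=0$, the first exact line search ends at $x_1$. There is no truncation, because $g_1^Ty_0=\|g_1\|^2>0$. The direction $d_1$ lies in $\operatorname{span}\{g_0,g_1\}$, is orthogonal to $y_0$, and is a descent direction. By (3.5), $s$ has the same three properties, so $d_1$ is a positive multiple of $s$. Since $\bar g_1^Ts=0$, the second line search ends at $x_2=\varepsilon\bar x_1$.

The direction (2.4) is linear in $g_k$ and is unchanged when $s_{k-1}$ and $y_{k-1}$ are multiplied by the same positive number. Lemma 3.5 and induction now give the remaining iterates. □

**Theorem 3.3.** *Let $\kappa\ge5$. Consider the method (1.1) and (2.4) with exact line search and no restarts, with or without truncation. For each constant parameter $\Gamma<1$, there are a function $f\in C^\infty(\boldsymbol R^3)$ satisfying Assumptions 2.1 and 3.1 and a starting point such that*

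$$T\ge\frac{(\kappa-1)^2}{8(1-\Gamma)(\kappa+1)}.$$

*Under (R2), the same is true with $T\ge\dfrac{\kappa(\kappa-1)}{4(\kappa+1)}$. In both cases, $\kappa_0$ can be taken arbitrarily close to $\kappa$.*

*Proof.* The function $K$ is continuous on $[0,1)$, with $K(0)<0$ and $K(\rho)\to\infty$ as $\rho\to1$. For a constant $\Gamma$, choose $\rho$ with $K(\rho)=1/(1-\Gamma)$.

For (R2), the angle $\theta(\rho)$ between $\bar s_k$ and $\bar y_k$ does not depend on $k$, and

$$\cos^2\theta(\rho)=\frac{(3+\rho)^2}{(2+(1+\rho)/\kappa)(2+(1+\rho)\kappa)}.$$

This expression is continuous and less than 1 on $[0,1]$. So some $\rho\in(0,1)$ satisfies $K(\rho)=1+1/\sin\theta(\rho)$. Applying (2.1) to the quadratic gives $\sin\theta(\rho)\le r$, and hence $K(\rho)\ge2\kappa/(\kappa-1)$.

In both cases, Lemma 3.6 provides a run with $q=\rho^2$, that is, $T=\rho^2/(1-\rho^2)$. Expansion shows that

$$(3+\rho)\Pi(\rho)=8(\kappa+1)\rho^2-(1-\rho)\left[\kappa(\rho^2-2\rho+3)-7\rho-3\right].$$

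The bracket is at least $2\kappa-10\ge0$. Therefore $K(\rho)\le8(\kappa+1)T/(\kappa-1)^2$, which proves both bounds. □

These examples also show that the factor $(1-\Gamma)/\kappa_0$ in Theorem 3.1(ii) has the right order in both $\Gamma$ and $\kappa_0$ as $\kappa_0\to\infty$.

### 3.4. Choice of the scaling parameter

For a given parameter rule and a given $\kappa$, let $T^*$ be the supremum of $T$ over all dimensions, all functions satisfying Assumptions 2.1 and 3.1, and all starting points. Theorems 3.2 and 3.3 give the following result.

**Corollary 3.1.** *Let $\kappa\ge5$, and use exact line search without restarts. For a constant parameter $\Gamma\in[0,1)$,*

$$\frac{\kappa}{\kappa+1}\cdot\frac1{2(1-\Gamma)}\le\frac{T^*}{T_{SD}}\le\frac1{2(1-\Gamma)}.$$

*For the optimally conditioned parameter (1.4),*

$$\frac{\kappa^2}{\kappa^2-1}\le\frac{T^*}{T_{SD}}\le\frac\kappa{\kappa-1}.$$

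By Theorem 3.2, if $\Gamma\le1/2$, then $T^*\le T_{SD}$ for every $\kappa>1$. If $\Gamma>1/2$, then $T^*>T_{SD}$ as soon as $\kappa\ge5$ and $\kappa>2(1-\Gamma)/(2\Gamma-1)$. The Appendix of [11] shows that (1.4) always has $\Gamma_k>1/2$, so it lies on the unfavorable side of this threshold. The direction of Moyi and Leong [10] is a positive multiple of (1.2) with (1.4), so the second estimate applies to it as well.

Within $[0,1)$, the leading term of $T^*$ is smallest at $\Gamma=0$, the memoryless BFGS method. It is possible to do better outside this interval.

**Theorem 3.4.** *Suppose that Assumptions 2.1 and 3.1 hold. Consider the method (1.1) and (2.4) with $\Gamma_k=-2/7$ and exact line search, without truncation or restarts. Then, for every starting point,*

$$T\le\frac{\kappa+46}9.$$

*For $\kappa\ge400$, this is smaller than $T^*$ for every constant $\Gamma\in[0,1)$ and for (1.4).*

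The proof is given in the Appendix.

## 4. Comparison with Reported Numerical Results

We report no new experiments. Table 1 evaluates our bounds for the parameters tested in [11] and for a few others.

Table 1: Worst-case ratio $T^*/T_{SD}$ as $\kappa\to\infty$ (smaller is better)

| Parameter | Ratio |
|---|---|
| $\Gamma=-2/7$ | between $7/18$ and $4/9$ |
| $\Gamma=0$ (memoryless BFGS) | 0.5 |
| $\Gamma=0.001$ | 0.5005 |
| $\Gamma=0.01$ | 0.5051 |
| $\Gamma=0.1$ | 0.5556 |
| $\Gamma=0.5$ | 1 |
| Parameter (1.4) | 1 |
| $\Gamma=0.9$ | 5 |

The table is consistent with three observations in [11]. Small constants outperform (1.4), performance deteriorates as $\Gamma\to1$, and there is no clear trend among very small values of $\Gamma$. Those experiments used an inexact line search and included nonconvex problems, so the agreement is only qualitative. In particular, our local theory does not explain why $\Gamma=0.001$ did worse than $\Gamma=0.01$.

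## 5. Conclusion

For smooth uniformly convex functions, exact line search without restarts, and $\kappa\ge5$, we have determined the worst-case value of $T$ for the memoryless SR1 method within a factor $1+1/\kappa$. This holds for every constant $\Gamma\in(0,1)$ and for the optimally conditioned parameter. The value $\Gamma=1/2$ is the threshold for matching steepest descent, and for large $\kappa$ a negative value improves on every constant admissible one.

Three questions remain open. Our bounds for $\Gamma=-2/7$ do not match, and we do not know the best negative parameter. Our slow examples are arbitrarily close to quadratics, but we do not know the worst case for exact quadratics with $d_0=-g_0$. Finally, for inexact line searches we have only the bound of Theorem 3.1.

## Appendix

### Proof of Theorem 3.4

All steps with $k\ge1$ are SR1 steps with $c_k=-2/9$. Put $F_k=\|g_k\|_*^2$, and define the positive semidefinite form

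$$[u,v]=u^Tv-m\langle u,v\rangle.$$

For a given $k$, write $P=P_{k-1}$ and

$$v=g_{k+1}-2g_k+g_{k-1},\qquad w=g_{k+1}+g_k+g_{k-1}.$$

The symbols $\simeq$ and $\lesssim$ denote equality and inequality up to $o(D_{k-1})$. Lemma 3.1 gives

$$F_k-F_{k+1}=(1+o(1))D_k,\qquad 9g_{k+1}^Tg_k=2g_{k+1}^TPg_k+o(D_k), \tag{A.1}$$

$$\langle g_{k+1},g_k\rangle\simeq\langle g_{k+1},g_{k-1}\rangle\simeq F_{k+1},\qquad\langle w,y_{k-1}\rangle\simeq-D_{k-1},\qquad\|v\|_*^2\simeq D_k+D_{k-1}. \tag{A.2}$$

Since $2Pg_k=y_{k-1}+P(g_k+g_{k-1})$, we have

$$2g_{k+1}^TPg_k\le g_{k+1}^Ty_{k-1}+\tfrac14\|Pw\|^2.$$

Next, $\|Pw\|^2$ is the maximum over $\lambda$ of $2\lambda w^Ty_{k-1}-\lambda^2\|y_{k-1}\|^2$. Split the Euclidean inner product as $[\cdot,\cdot]+m\langle\cdot,\cdot\rangle$ and maximize the two parts separately. This gives

$$\|Pw\|^2\le[w,w]+m\frac{\langle w,y_{k-1}\rangle^2}{\|y_{k-1}\|_*^2}\simeq[w,w]+mD_{k-1}.$$

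Combining these two estimates with (A.1) and (A.2), and using $\frac14[w,w]\le[w,w]$, we obtain

$$9mF_{k+1}\lesssim[w,w]-8[g_{k+1},g_k]-[g_{k+1},g_{k-1}]+\frac m4D_{k-1}. \tag{A.3}$$

Define

$$V_k=\tfrac12[g_{k+1},g_{k+1}]-\tfrac12[g_k,g_k]-4[g_{k+1},g_k].$$

Expansion verifies the identity

$$[w,w]-8[g_{k+1},g_k]-[g_{k+1},g_{k-1}]=\tfrac12[v,v]+V_k-V_{k-1}.$$

Since $[v,v]\le(L-m)\|v\|_*^2$, inequality (A.3) becomes

$$9mF_{k+1}\lesssim\frac L2(F_{k-1}-F_{k+1})+V_k-V_{k-1}. \tag{A.4}$$

We now bound $V_k$. By (A.1),

$$\|y_k\|^2\ge\tfrac79\left(\|g_k\|^2+\|g_{k+1}\|^2\right)+o(D_k),$$

while $\|y_k\|^2\le L\|y_k\|_*^2=(L+o(1))D_k$. Hence, for large $k$,

$$|V_k|\le\tfrac52\left(\|g_k\|^2+\|g_{k+1}\|^2\right)\le4L(F_k-F_{k+1}).$$

Let $U_j=\sum_{k\ge j}F_k$. By Q-linear convergence, $U_j=O(F_j)$. By (A.1), $F_k$ is eventually decreasing. Summing (A.4) over $k\ge j+1$ gives

$$9mU_{j+2}\le LF_j+4L(F_j-F_{j+1})+o(F_j).$$

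Since $U_j\le U_{j+2}+2F_j$, it follows that for large $j$

$$9U_j\le(\kappa+19)F_j+4\kappa(F_j-F_{j+1}).$$

Put $W_j=(\kappa+55)U_j+4\kappa F_j$. Then

$$W_j-W_{j+1}=(\kappa+55)F_j+4\kappa(F_j-F_{j+1})\ge9U_j+36F_j\ge\frac9{\kappa+55}W_j.$$

Therefore $q\le1-9/(\kappa+55)$, which means that $T\le(\kappa+46)/9$.

Finally, for every constant $\Gamma\in[0,1)$ and for (1.4), Theorem 3.3 gives

$$T^*\ge\frac{(\kappa-1)^2}{8(\kappa+1)}>\frac{\kappa-3}8.$$

The right-hand side exceeds $(\kappa+46)/9$ when $\kappa\ge400$. □
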